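# A Sharp Threshold for Singular Haplotype Reconstruction, with Linear Time Algorithms for Constant Dissimilarity Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Two haplotypes of length $m$ are to be reconstructed from $n$ unlabelled SNP fragments. In the model of Chen, Fu, Schweller, Yang, Zhao and Zhu, the entries are independent, and each is wrong with probability at most $\alpha_1$ and missing with probability at most $\alpha_2$. Their guarantees require the dissimilarity rate $\beta$ of the haplotypes to exceed $2\alpha_1$. We remove this requirement for all constants $\alpha_1>0$ and $\alpha_2\ge0$ with $2\alpha_1+\alpha_2<1$.

Suppose that the haplotypes differ in at least $t$ of $m\ge 2t$ sites and that each supplies at least a fraction $w$ of the fragments, where $t$ and $w$ are constants. We prove a sharp threshold $w^*(t)$. Below it no number of fragments suffices. Above it $O(\log m)$ fragments suffice for a deterministic polynomial time algorithm, whose time is linear for every constant $\beta>0$. We find the threshold in closed form, unless both $5\alpha_1+2\alpha_2>2$ and $w^*(t)>2/5$. For constant $0<\beta<1$ and $w>0$ and large $m$ and $n$, a second deterministic linear time algorithm attains the optimal error exponent without knowing any parameter.

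## 1. Introduction

A diploid individual carries two copies of each chromosome. The alleles of one copy at its Single Nucleotide Polymorphism (SNP) sites form a *haplotype*. Sequencing produces fragments of both haplotypes, with some values wrong and others missing, and it does not record the origin of a fragment. The singular haplotype reconstruction problem is to recover the two haplotypes from these data.

Chen et al. [2] introduced a probabilistic model with an inconsistency rate $\alpha_1$, an incompleteness rate $\alpha_2$ and a dissimilarity rate $\beta$. They gave linear time algorithms for an $n\times m$ fragment matrix. With $\alpha_1$ known they require $\beta>4(\alpha_1+\epsilon)$, and with unknown parameters they require
$$\beta(1-2\alpha_1-2\alpha_2-2\epsilon)>2(\alpha_1+\epsilon).$$
In the latter case their failure bound contains the terms $4ne^{-\epsilon^2\beta m/3}$ and $2me^{-\epsilon^2n_{\min}/2}$, where $n_{\min}$ is the number of fragments from the rarer haplotype. The number of differing sites must therefore exceed $2\alpha_1m$ and grow with $\log n$.

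Later work found the optimal number of short reads, first up to constants [15] and then sharply [1, 8], for complementary haplotypes and a common error rate. Population recovery treats mixtures of arbitrary strings, with noise rates that are known [3, 13, 14] or unknown but shared by all samples [11]. The model of [2] only bounds the error probabilities, which may change from entry to entry, so these results do not apply to it. Noise of this semi-random kind has been studied for clustering with pairwise queries [4], and it can shift the threshold for community detection [12].

In this paper we determine when reconstruction is possible in the model of [2]. Let $\alpha_1>0$ and $\alpha_2\ge0$ be constants with $2\alpha_1+\alpha_2<1$. Assume that each haplotype supplies at least a constant fraction $w$ of the fragments. For a constant $t$, put
$$b=\frac{1-2\alpha_1-\alpha_2}{\alpha_1},\qquad \rho=1+2b,\qquad \Lambda=\min\Big\{b\rho^{t-1},\ \frac{b(\rho^t+1)}2\Big\}.$$

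1. **The threshold** (Theorems 7–9). Suppose the haplotypes differ in at least $t$ of $m\ge2t$ sites. If $(1-w)/w<\Lambda$, then $O(\log m)$ fragments suffice. If $(1-w)/w>\max\{1,\Lambda\}$, then every algorithm has worst-case failure probability at least $1/2-o(1)$ as $n\to\infty$, provided that $5\alpha_1+2\alpha_2\le2$ or $w\le2/5$. In the remaining range the threshold is still sharp, but we describe it only by linear programs.

2. **Running time** (Theorem 9). Above the threshold, with $\alpha_1,\alpha_2,t,w,\beta$ given, a deterministic algorithm takes time $O(nm\beta^{1-t})$. This is linear for every constant $\beta$. A randomized version takes linear time whenever $\beta^tm\to\infty$.

3. **Unknown parameters** (Theorems 10 and 11). For constants $\beta,\epsilon>0$ and all large $m$ and $n$, one deterministic $O(nm)$ time algorithm, given only the matrix, fails with probability at most $3me^{-(1-\epsilon)In_{\min}}$. Here
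$$I=-\ln\Big(\alpha_2+2\sqrt{\alpha_1(1-\alpha_1-\alpha_2)}\Big),$$
and this exponent is optimal for $\beta<1$.

The first result is the main one. To our knowledge, no such threshold was known for this model. It includes cases in which the origin of an individual fragment can hardly be guessed even if both haplotypes are revealed (Section 7).

Several of our tools come from earlier work. Products of one-site statistics, matched by lower bounds from linear programming duality, are used in population recovery [3, 13, 14]. Estimation by tests between convex sets of distributions goes back to Le Cam [9]. Our second algorithm uses the minimum error correction objective [10] and finishes by voting, as in [1, 2]. The principle that a good fit must be close to the truth under semi-random noise appears in [4], and linear time approximation schemes for related binary clustering objectives are given in [6].

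## 2. The Probabilistic Model

We write the two alleles as $+1$ and $-1$, and a hole as $0$. Throughout, $\alpha_1>0$, $\alpha_2\ge0$ and $2\alpha_1+\alpha_2<1$. Put
$$q=\alpha_1,\qquad p=1-\alpha_1-\alpha_2,\qquad \delta=p-q>0.$$
Thus $b=p/q-1$, $\rho=2p/q-1$ and $I=-\ln(\alpha_2+2\sqrt{pq})>0$.

A law on $\{-1,0,1\}$ is *admissible for* $s\in\{-1,1\}$ if it gives probability at most $\alpha_1$ to $-s$ and at most $\alpha_2$ to $0$. A variable $x$ with such a law has $\Pr(x=s)\ge p$ and $\mathbb E[sx]\ge\delta$. If $2\alpha_1+\alpha_2\ge1$, one law is admissible for both alleles, so our standing inequality is necessary.

A product law is *admissible for a string* $g$ if its $j$-th factor is admissible for $g[j]$ at every site $j$. These are the laws of the $\mathcal F_{\alpha_1,\alpha_2}(m,g)$ sequences of [2].

A *pair* is an unordered pair $\mathbf g=\{g_1,g_2\}$ of $\pm1$ strings on the same sites. A site is *heterozygous* if the strings differ there, and *homozygous* otherwise. The *distance* of the pair is its number of heterozygous sites. Restriction to a set $S$ of sites is written $\mathbf g|_S$.

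**The Reconstruction Problem.** An *instance* consists of a pair $\mathbf G=\{G_1,G_2\}$ on $m$ sites, a partition of $\{1,\dots,n\}$ into sets $N_1,N_2$, and, for each $i\in N_k$, a product law admissible for $G_k$. The rows $M[i]$ of the fragment matrix $M$ are drawn independently from these laws. Given $M$, output $\mathbf G$.

Let $n_k=|N_k|$ and $n_{\min}=\min\{n_1,n_2\}$. For an integer $t\ge1$, a *$(t,w)$-instance* is one with distance at least $t$ and $n_{\min}\ge wn$. Running times refer to the unit-cost RAM.

We next describe the possible laws of a randomly chosen row. Let $\mathcal C(g)$ be the convex hull of the product laws admissible for $g$. For $0\le w\le1/2$, let
$$\mathcal Q_w(\mathbf g)=\{vP_1+(1-v)P_2:\ w\le v\le1-w,\ P_1\in\mathcal C(g_1),\ P_2\in\mathcal C(g_2)\}.$$
The admissible laws at one site form a rectangle, and products are multilinear. Hence $\mathcal C(g)$ and $\mathcal Q_w(\mathbf g)$ are convex polytopes.

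Two distinct pairs *collide at $w$* if their sets $\mathcal Q_w$ intersect. A collision persists when $w$ decreases. It also persists under *padding*, which appends sites where all four strings are $+1$ and no error or hole occurs. Define
$$w^*(t)=\max\{w\in[0,\tfrac12]:\ \text{two distinct pairs on $2t$ sites, each of distance at least $t$, collide at }w\}.$$
For two given pairs, maximizing $w$ is a linear program in the weights placed on the vertices of the four sets $\mathcal C(\cdot)$. There are finitely many such programs, and Lemma 6 shows that some are feasible. So the maximum exists.

## 3. Technical Lemmas

We begin with two standard tail estimates.

**Lemma 1.** *([7]) Let $X$ be a sum of $N$ independent variables with values in $[-1,1]$. For $s>0$, $\Pr(X\le\mathbb EX-sN)\le e^{-s^2N/2}$.*

Three one-site laws will recur. Listing the probabilities of $(+1,0,-1)$, they are
$$\mu=(p,\alpha_2,q),\qquad \nu=(p+q,\alpha_2,0),\qquad \bar\mu=(q,\alpha_2,p).$$
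The laws $\mu$ and $\nu$ are admissible for $+1$, and $\bar\mu$ is admissible for $-1$.

**Lemma 2.** *Let $X$ be a sum of $N$ independent variables with laws admissible for $+1$, and let $\lambda=\frac12\ln(p/q)$. Then $\Pr(X\le s)\le e^{\lambda s-IN}$ for every $s$. If all the laws equal $\mu$, then $\Pr(X<0)=e^{-(I+o(1))N}$ as $N\to\infty$.*

Proof: Each summand $\xi$ satisfies $\mathbb Ee^{-\lambda\xi}\le pe^{-\lambda}+\alpha_2+qe^{\lambda}=e^{-I}$. Markov's inequality gives the first assertion.

For bounded i.i.d. summands that have positive mean and take both signs, Cramér's theorem [5] gives $N^{-1}\ln\Pr(X<0)\to\ln\min_\theta\mathbb Ee^{-\theta\xi}$. Under $\mu$ the minimum is attained at $\theta=\lambda$ and equals $e^{-I}$. ∎

Our tests are built from one statistic. For a fragment $x$ and a set $J$ of sites, define
$$\ell(y)=\frac2q\,\mathbf 1[y=-1]-1,\qquad \Pi_J(x)=\prod_{j\in J}\ell(x_j),\qquad \bar\Pi_J(x)=\Pi_J(-x),\qquad U_J=\frac{\Pi_J-1}2 .$$

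**Lemma 3.** *Let $x$ have a product law admissible for $g$, and let $|J|=k$.*

*(a) If $g=+1$ on $J$, then $\mathbb E\Pi_J\in[-1,1]$, $\mathbb EU_J\in[-1,0]$ and $\mathbb E\bar\Pi_J\ge\rho^k$.*

*(b) If $g=-1$ on $J$, then there is $s\ge0$ such that $\mathbb E\Pi_J\ge\rho^k+2s\rho^{k-1}$ and $\mathbb E\bar\Pi_J\ge-s$. In particular, $\mathbb EU_J\ge(\rho^k-1)/2$.*

Proof: For (b), write $\Pr(x_j=+1)=(1-\tau_j)q$ with $\tau_j\in[0,1]$, and let $s=\sum_{j\in J}\tau_j$. Then $\Pr(x_j=-1)\ge p+\tau_jq$, so $\mathbb E\ell(x_j)\ge\rho+2\tau_j$. Multiplying these inequalities gives the first bound.

Next, put $y_j=\mathbb E\ell(-x_j)=1-2\tau_j\in[-1,1]$. Telescoping gives $1-\prod y_j\le\sum(1-y_j)=2s$. Hence $\mathbb E\bar\Pi_J\ge\max\{-1,1-2s\}\ge-s$.

For (a), we have $0\le\Pr(x_j=-1)\le q$, so each $\mathbb E\ell(x_j)$ lies in $[-1,1]$. This proves the first two assertions. The third is (b) applied to $-x$. ∎

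First and second moments leave only two possible forms for a collision.

**Lemma 4.** *Suppose that distinct pairs $\mathbf g$ and $\mathbf h$ collide. After possibly exchanging the pairs, renaming their members and negating some sites, there are disjoint sets $A\ne\emptyset$, $B$ and $K$ with the following properties. All four strings are $+1$ outside $A\cup B\cup K$. On $(A,B,K)$,*
$$g_1=(+,+,+),\qquad g_2=(-,+,-),$$
*and one of the following holds:*

*(I) $h_1=(+,+,+)$ and $h_2=(+,-,-)$;*

*(II) $h_1=(+,-,+)$, $h_2=(+,+,-)$ and $K\neq\emptyset$.*

Proof: Let $Q$ be a common law. Let $A$, $B$ and $K$ be the sets of sites that are heterozygous only in $\mathbf g$, only in $\mathbf h$, and in both. At any other site $j$, the sign of $\mathbb E_Qx_j$ equals both $g_1[j]$ and $h_1[j]$. So all four strings agree there.

Let $i\ne j$ lie in the same one of $A,B,K$. Then $g_1[i]g_1[j]=g_2[i]g_2[j]$, and this value is the sign of $\mathbb E_Q[x_ix_j]$. The same holds for $\mathbf h$. Therefore $g_1[j]h_1[j]$ is constant on each of the three sets.

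If $A$ and $B$ were both empty, the pairs would be equal. Exchange them if necessary so that $A\ne\emptyset$. Name the members of $\mathbf g$ so that $g_1=h_1=h_2$ on $A$. Name the members of $\mathbf h$ so that $h_1=g_1$ on $K$, or on $B$ if $K$ is empty. Finally, negate the sites where $g_1=-1$. On $B$ we now have either $h_1=+1$ or $h_1=-1$, which gives (I) or (II). ∎

Put $\Lambda_0=b(\rho^t+1)/2$ and $\Lambda_1=b\rho^{t-1}$, so that $\Lambda=\min\{\Lambda_0,\Lambda_1\}$.

**Lemma 5.** *Let $0<w\le1/2$ and $(1-w)/w<\Lambda$. Then no two distinct pairs of distance at least $t$ collide at $w$.*

Proof: Suppose that $\mathbf g$ and $\mathbf h$ collide at $w$, and put them in the form of Lemma 4. Let $k=|K|$. We write $\mathbb E_g$ for the expectation under an arbitrary product law admissible for $g$.

We shall find a function $F$ such that
$$\mathbb E_{g_1}F\ge-1,\qquad \mathbb E_{g_2}F\ge\Lambda,\tag{1}$$
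and such that $F$ has nonpositive mean under every law in $\mathcal Q_w(\mathbf h)$. This is a contradiction, because (1) gives mean at least $w\Lambda-(1-w)>0$ on $\mathcal Q_w(\mathbf g)$. The estimates below use Lemma 3 and the independence of disjoint sets of sites.

*Case 1: $k\ge t$.* Choose $A'\subseteq A$ of size $1$ and $K'\subseteq K$ of size $t$. Let
$$F=U_{A'}\cdot\frac{1+\Pi_{K'}}2 .$$
The first factor has mean in $[-1,0]$ under $g_1,h_1,h_2$, and at least $b$ under $g_2$. The second has mean in $[0,1]$ under $g_1,h_1$, and at least $(1+\rho^t)/2$ under $g_2,h_2$. Thus $\mathbb E_{g_1}F\ge-1$ and $\mathbb E_{g_2}F\ge\Lambda_0$, while $\mathbb E_{h_1}F\le0$ and $\mathbb E_{h_2}F\le0$.

In the remaining cases $k<t$. Both pairs have distance at least $t$, so we can choose $A'\subseteq A$ and $B'\subseteq B$ of size $t-k$. Put $a=(\rho^{t-k}-1)/2$. Then
$$a\rho^k=\frac{\rho^t-\rho^k}2\ge\frac{\rho^t-\rho^{t-1}}2=\Lambda_1>1,\tag{2}$$
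where the last step uses $\Lambda_1>(1-w)/w\ge1$.

*Case 2: $k<t$ and (I) holds.* Let
$$F=(U_{A'}-U_{B'})\,\Pi_K .$$
Under $g_1=h_1$ both factors have mean in $[-1,1]$. Moreover, $\mathbb E_{g_2}F\ge a\rho^k$ and $\mathbb E_{h_2}F\le-a\rho^k$. So (1) holds by (2), and the mean on $\mathcal Q_w(\mathbf h)$ is at most $(1-w)-w\Lambda<0$.

*Case 3: $k<t$ and (II) holds.* Here $k\ge1$. Let
$$F=U_{A'}\Pi_K-U_{B'}\bar\Pi_K .$$
Under $g_1$, the mean of $U_{A'}\Pi_K$ is at least $-1$ and the mean of $-U_{B'}\bar\Pi_K$ is nonnegative. Hence $\mathbb E_{g_1}F\ge-1$.

Under $g_2$, take the number $s$ that Lemma 3(b) gives for $K$. Since $-\mathbb E_{g_2}U_{B'}\in[0,1]$,
$$\mathbb E_{g_2}F\ge a(\rho^k+2s\rho^{k-1})-s=a\rho^k+s(2a\rho^{k-1}-1).$$
If $\rho\le2$, then $2a\rho^{k-1}\ge a\rho^k>1$ by (2). If $\rho>2$, then $2a\rho^{k-1}\ge2a\ge\rho-1>1$. In either case $\mathbb E_{g_2}F\ge a\rho^k$, which proves (1).

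Finally, on the sites $A'\cup B'\cup K$, exchange $A'$ with $B'$ and negate $K$. This maps $g_1$ to $h_2$, $g_2$ to $h_1$, and $F$ to $-F$. So $F$ has negative mean on $\mathcal Q_w(\mathbf h)$. ∎

The next lemma supplies the matching collisions.

**Lemma 6.** *Let $T$ be either $\max\{\Lambda_1,1\}$ or $\max\{\Lambda_0,1+b\}$. There are two distinct pairs on $t+1$ sites, each of distance at least $t$, that collide at $1/(1+T)$.*

Proof: Juxtaposition denotes the product of measures. Comparing the three probabilities shows that
$$\bar\mu=(1+b)\mu-b\nu .\tag{3}$$
Expand the $k$-th power of (3), and collect the terms with an even and with an odd number of factors $\nu$. The coefficients sum to $1$, and their absolute values sum to $\rho^k$. Thus
$$\bar\mu^k=\frac{\rho^k+1}2R_k^+-\frac{\rho^k-1}2R_k^-\tag{4}$$
for some probability laws $R_k^\pm\in\mathcal C(+^k)$. For $k=0$ both are the trivial law.

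In each construction below, both pairs contain the string $+^{t+1}$. Let $Z=\mu^{t+1}$.

*First construction: $T=\max\{\Lambda_1,1\}$.* Put $k=t-1$. The other members of the two pairs are $(-,+,-^k)$ and $(+,-,-^k)$. Give them the admissible laws $P=\bar\mu\,\mu\,\bar\mu^k$ and $P'=\mu\,\bar\mu\,\bar\mu^k$. With $\theta=(\rho^k+1)/(2\rho^k)\in[0,1]$, define
$$R=\theta\,\nu\mu R_k^++(1-\theta)\,\mu\nu R_k^-,\qquad R'=\theta\,\mu\nu R_k^++(1-\theta)\,\nu\mu R_k^- .$$
Both laws belong to $\mathcal C(+^{t+1})$. By (3) and (4),
$$P-P'=b(\mu\nu-\nu\mu)\bar\mu^k=\Lambda_1(R'-R).$$
Consequently,
$$P+\big[\Lambda_1R+(T-\Lambda_1)Z\big]=P'+\big[\Lambda_1R'+(T-\Lambda_1)Z\big].$$
On each side the two haplotypes carry masses $1$ and $T\ge1$. Dividing by $1+T$ gives the collision.

*Second construction: $T=\max\{\Lambda_0,1+b\}$.* The other members are now $(-,-^t)$ and $(+,-^t)$, with laws $P=\bar\mu\,\bar\mu^t$ and $P'=\mu\,\bar\mu^t$. By (3), $P=(1+b)P'-b\,\nu\bar\mu^t$. Substituting (4) yields
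$$P+\big[\Lambda_0\,\nu R_t^++(T-\Lambda_0)Z\big]=(1+b)P'+\big[(\Lambda_0-b)\,\nu R_t^-+(T-\Lambda_0)Z\big].$$
All coefficients are nonnegative. The haplotypes carry masses $1$ and $T$ on the left, and $1+b$ and $T-b$ on the right. Each mass is at least $1$, so dividing by $1+T$ completes the proof. ∎

## 4. Locating the Threshold

**Theorem 7.** *For every $t\ge1$,*
$$\min\Big\{\frac12,\frac1{1+\Lambda_1}\Big\}\le w^*(t)\le\min\Big\{\frac12,\frac1{1+\Lambda}\Big\}.$$
*The upper bound is an equality unless both $5\alpha_1+2\alpha_2>2$ and $w^*(t)>2/5$. In particular, if $5\alpha_1+2\alpha_2\le2$, then*
$$w^*(t)=\min\Big\{\frac12,\ \frac1{1+b\rho^{t-1}}\Big\}.$$

Proof: The upper bound is Lemma 5. The lower bound follows from the first construction in Lemma 6, padded to $2t$ sites. If $\Lambda_1\le\Lambda_0$, the bounds coincide. If $1+b\le\Lambda_0<\Lambda_1$, the second construction attains the upper bound.

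The condition $5\alpha_1+2\alpha_2\le2$ is equivalent to $\rho\ge2$, and it implies $\Lambda_1\le\Lambda_0$. This proves the last assertion.

The only case left is $\Lambda_0<\min\{\Lambda_1,1+b\}$. There $\rho<2$, so $5\alpha_1+2\alpha_2>2$ and $b<1/2$. The second construction then gives $w^*(t)\ge1/(2+b)>2/5$. ∎

**Theorem 8.** *Let $0<w<w^*(t)$ and $m\ge2t$. For every $n$, every algorithm fails with probability at least*
$$\tfrac12-2e^{-(w^*(t)-w)^2n/2}$$
*on some $(t,w)$-instance of size $n\times m$, whenever this bound is positive. This holds even if the algorithm knows $\alpha_1,\alpha_2,t,w$ and has unlimited time.*

Proof: By padding, there are distinct pairs $\mathbf g,\mathbf h$ on $m$ sites, each of distance at least $t$, with a common law $Q\in\mathcal Q_{w^*(t)}(\mathbf g)\cap\mathcal Q_{w^*(t)}(\mathbf h)$.

Write $Q$ as a finite mixture of product laws admissible for $g_1$ or $g_2$, with total weight at least $w^*(t)$ on each string. Choose a component of this mixture independently for each row. This produces a random instance with haplotypes $\mathbf g$. By Lemma 1, it is a $(t,w)$-instance except with probability at most $\zeta=2e^{-(w^*(t)-w)^2n/2}$. Averaged over the instance, $M$ has law $Q^n$.

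The same procedure for $\mathbf h$ gives the same law for $M$. Suppose an algorithm fails with probability at most $f$ on every $(t,w)$-instance. Under $Q^n$ it then outputs each of $\mathbf g$ and $\mathbf h$ with probability at least $1-\zeta-f$. Hence $f\ge1/2-\zeta$. ∎

## 5. When the Error Parameters Are Known

We now show that reconstruction succeeds everywhere above the threshold. The algorithm never assigns a fragment to a haplotype. It finds $t$ heterozygous sites and uses them to decide every other site.

**Theorem 9.** *Fix $\alpha_1,\alpha_2,t$ and $w$ with $w^*(t)<w\le1/2$. There is a constant $c>0$ such that the following hold for every $(t,w)$-instance of distance at least $\beta m\ge t$. Here $\beta$ need not be constant.*

*(a) A deterministic algorithm, given $\beta$, runs in time $O(nm\beta^{1-t})$ and outputs $\mathbf G$ with probability at least $1-4me^{-cn}$.*

*(b) A randomized algorithm, given an integer $u\ge1$ but not $\beta$, runs in time $O(n(m+u))$ and outputs $\mathbf G$ with probability at least $1-4me^{-cn}-\exp(-u(\beta/e)^t)$.*

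*The algorithms and all constants depend only on $\alpha_1,\alpha_2,t,w$.*

Proof: Let $\mathbf g\neq\mathbf h$ be pairs of distance at least $t$ on a set $S$ of at most $2t$ sites. By padding and the definition of $w^*(t)$, the polytopes $\mathcal Q_w(\mathbf g)$ and $\mathcal Q_w(\mathbf h)$ are disjoint. Strict separation gives $\gamma>0$ and a rational-valued function $F:\{-1,0,1\}^S\to[-1,1]$ whose mean is at least $\gamma$ on the first polytope and at most $-\gamma$ on the second.

Up to renaming sites there are finitely many such problems. We fix one function for each, using $-F$ when the two pairs are exchanged, and we take a common $\gamma$. This finite table is part of the algorithm.

In a *duel* between $\mathbf g$ and $\mathbf h$, the pair $\mathbf g$ wins if $\sum_iF(M[i]|_S)>0$, and $\mathbf h$ wins otherwise. A duel takes $O(n)$ time.

An *anchor* is a set $S$ of $t$ sites together with a string $\sigma\in\{-1,1\}^S$. It is *correct* if $\mathbf G|_S=\{\sigma,-\sigma\}$.

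To *extend* an anchor to a set $V\supseteq S$, treat each $j\in V\setminus S$ separately. There are four distinct pairs $\{(\sigma,y),(-\sigma,y')\}$ on $S\cup\{j\}$, with $y,y'\in\{-1,1\}$. Eliminate three of them by successive duels. With the surviving values, append $y$ to $\sigma$ and $y'$ to $-\sigma$ at site $j$. The result is a pair on $V$ of distance at least $t$.

**Algorithm SHR-Anchor**

Input: the matrix $M$ and a nonempty list $\mathcal S$ of $t$-element sets of sites.

Output: a pair of haplotypes.

1. List all anchors whose set belongs to $\mathcal S$. Make the first one the current anchor $(S,\sigma)$.
2. For each further anchor $(S',\sigma')$:
   - Extend both anchors to $S\cup S'$.
   - If the two extensions differ, hold a duel between them, and make the anchor of the winner current.
3. Extend the current anchor to all $m$ sites and return the result.

**End of Algorithm**

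**Claim 1.** Let $c=\gamma^2/(4t)$. With probability at least $1-4me^{-cn}$, every possible duel that involves a restriction of $\mathbf G$ is won by that restriction.

The average of the laws of the rows $M[i]|_S$ belongs to $\mathcal Q_w(\mathbf G|_S)$. By Lemma 1, the sum in a fixed duel fails to have the correct strict sign with probability at most $e^{-\gamma^2n/2}$. There are at most $m^{2t}$ sets $S$, and at most $4^{2t}$ rival pairs on each. The total failure probability is therefore at most
$$\min\{1,(4m)^{2t}e^{-\gamma^2n/2}\}\le4me^{-cn},$$
where we used $\min\{1,x\}\le x^{1/(2t)}$. This proves Claim 1. We assume its event from now on. Since it covers all possible duels, the algorithm may choose them adaptively.

**Claim 2.** If some set in $\mathcal S$ consists of heterozygous sites, the algorithm returns $\mathbf G$.

A correct anchor extends to $\mathbf G|_V$ for every $V$, because at each new site the true pair is among the four candidates and loses no duel.

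Suppose that one of the two anchors in Step 2 is correct. If their extensions coincide, both equal $\mathbf G|_{S\cup S'}$, so both anchors are correct. If they differ, the extension of the correct anchor wins. In either case the current anchor is correct after the step.

The list contains a correct anchor. Hence the final anchor is correct, and Step 3 returns $\mathbf G$. This proves Claim 2.

It remains to choose the list. For (a), put $r=\lfloor\beta m/t\rfloor\ge\beta m/(2t)$. Partition the sites into $r$ groups of size at most $\lceil m/r\rceil\le3t/\beta$. Some group contains at least $t$ heterozygous sites. Let $\mathcal S$ consist of all $t$-subsets of all groups. Then
$$|\mathcal S|\le r(3t/\beta)^t=O(m\beta^{1-t}).$$

For (b), take $u$ independent uniform $t$-subsets of the sites. If $\mathbf G$ has distance $d$, each subset consists of heterozygous sites with probability $\binom dt/\binom mt\ge(\beta/e)^t$. All $u$ choices miss with probability at most $\exp(-u(\beta/e)^t)$.

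Step 2 holds $O(1)$ duels per anchor, and Step 3 holds at most $3m$. The total time is $O(n(m+|\mathcal S|))$, which gives both bounds. ∎

By Theorem 7, $w^*(t)\to0$. So for every constant $w>0$ we can fix a constant $t$ with $w^*(t)<w$. Part (a) is then linear for every constant $\beta$, and for all $\beta$ if $t=1$. In part (b), the choice $u=m$ gives linear time, and the additional error tends to zero whenever $\beta^tm\to\infty$.

## 6. When No Parameter Is Known

The tests of Section 5 depend on the error bounds. For a constant dissimilarity rate, we can dispense with this knowledge and also obtain the best error exponent.

**Theorem 10.** *There is a deterministic algorithm that receives only $M$, runs in time $O(nm)$ with an absolute constant, and has the following property. For all constants $\alpha_1,\alpha_2$ as in Section 2 and $\beta,w,\epsilon\in(0,1)$, there is $N_0$ such that, on every instance with $m,n\ge N_0$, distance at least $\beta m$ and $n_{\min}\ge wn$, it outputs $\mathbf G$ with probability at least*
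$$1-3me^{-(1-\epsilon)In_{\min}}.$$

Proof: A *fit* on a set $W$ of sites consists of two strings $h_1,h_2\in\{-1,1\}^W$ and an assignment of each row to one of them. It defines an $n\times|W|$ matrix $Y$, whose *score* is
$$sc(Y)=\sum_{i=1}^n\sum_{j\in W}M[i][j]\,Y[i][j].$$
Maximizing the score is the minimum error correction problem on $W$. Call a fit *constant* if $h_1=h_2$. The *gain* $\Delta_W$ is the best score of any fit minus the best score of a constant fit.

**Algorithm SHR-Window**

Input: the matrix $M$.

Output: a pair of haplotypes.

1. Put $L=\min\{m,\max\{1,\lfloor\log_{12}n\rfloor\}\}$. Partition the sites into $\lceil m/L\rceil$ windows of at most $L$ sites.
2. Compute a best fit and the gain of every window.
3. Select a window of largest gain. Let $\Gamma_1,\Gamma_2$ be the two sets of rows in its best fit.
4. Return the sitewise majority votes of $\Gamma_1$ and of $\Gamma_2$, ignoring holes and breaking ties as $+1$.

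**End of Algorithm**

With $\lambda$ as in Lemma 2, set
$$\kappa=\frac{8(I+\ln4)}{\delta^2},\qquad \eta=\min\Big\{\frac w2,\frac{\epsilon Iw}\lambda\Big\}.$$
Choose $N_0\ge12$ so large that $m,n\ge N_0$ implies
$$\delta w\beta L/4\ge\kappa+\kappa/\eta.\tag{5}$$

For a window $W$, let $d_W$ be its number of heterozygous sites. Let $Y^*$ be the fit given by the true haplotypes and the true partition, and let $D(Y)$ count the entries where $Y$ and $Y^*$ differ. We always have $|sc(Y^*)-sc(Y)|\le2D(Y)$.

**Claim 3.** With probability at least $1-me^{-In}$, every fit $Y$ on every window with $D(Y)\ge\kappa n$ satisfies $sc(Y^*)-sc(Y)>\delta D(Y)$.

The difference of scores is twice a sum of $D(Y)$ independent variables $M[i][j]Y^*[i][j]$, each of mean at least $\delta$. By Lemma 1, the inequality fails for a fixed $Y$ with probability at most $e^{-\delta^2\kappa n/8}=4^{-n}e^{-In}$. There are at most $m4^L2^n\le m4^n$ fits in total. This proves Claim 3, whose event we assume in the next two claims. In particular, every best fit has $D(Y)<\kappa n$.

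**Claim 4.** The selected window $W$ has $d_W\ge\kappa/\eta$.

The constant fit with string $G_1|_W$ differs from $Y^*$ in at most $nd_W$ entries. Comparing it with a best fit gives $\Delta_W\le2n(\kappa+d_W)$.

There are at most $2m/L$ windows, so some window $W'$ has $d_{W'}\ge\beta L/2$. Every constant fit $Y$ on $W'$ has $D(Y)\ge wnd_{W'}$, which is at least $\kappa n$ by (5). Claim 3 then gives $\Delta_{W'}\ge\delta wn\beta L/2$. Since $\Delta_W\ge\Delta_{W'}$, Claim 4 follows from (5).

**Claim 5.** After possibly exchanging $\Gamma_1$ and $\Gamma_2$, fewer than $\eta n$ rows are assigned to the wrong set.

Let $Y$ be the selected fit, with strings $h_1,h_2$, and put $n_{kl}=|N_k\cap\Gamma_l|$. At each heterozygous site, $h_l$ disagrees with $G_1$ or with $G_2$. Therefore
$$d_W\sum_{l=1}^2\min\{n_{1l},n_{2l}\}\le D(Y)<\kappa n .$$
By Claim 4 the sum is less than $\eta n$. The same index $k$ cannot attain both minima, since the sum would then be $n_k\ge wn$. Thus, after renaming, $n_{12}+n_{21}<\eta n$. This proves Claim 5.

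It follows that the vote of $\Gamma_k$ at site $j$ is correct whenever
$$\sum_{i\in N_k}G_k[j]\,M[i][j]>\eta n .$$
By Lemma 2, the unconditional probability that this inequality fails is at most $e^{\lambda\eta n-In_k}\le e^{-(1-\epsilon)In_{\min}}$. Summing over the $2m$ choices of $(k,j)$ and adding the error of Claim 3 gives the stated probability.

For the running time, count in each window how often each of the at most $3^L$ row patterns occurs. For fixed $h_1,h_2$, a best assignment sends each row to the string with which it has the larger inner product. Its score can be computed from the counts in $O(3^LL)$ time. Trying all of the at most $4^L$ choices of $h_1,h_2$ takes $O(12^LL)=O(nL)$ time. So all windows together take $O(nm)$ time, and so does the vote. ∎

**Theorem 11.** *Fix $\alpha_1,\alpha_2$, $0<\beta<1$ and $\epsilon>0$. For all $m,n_1,n_2$ with $n_{\min}$ sufficiently large, every algorithm fails with probability at least*
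$$1-\exp\big(-\lfloor(1-\beta)m\rfloor\,e^{-(1+\epsilon)In_{\min}}\big)$$
*on some instance with these sizes and distance at least $\beta m$.*

Proof: We use the standard device of revealing side information, as in [1]. Assume $n_2=n_{\min}$. Let $G_1$ be $+1$ everywhere. Let $G_2$ be $-1$ on the first $\lceil\beta m\rceil$ sites and uniformly random on the other $m'=\lfloor(1-\beta)m\rfloor$ sites. Give each entry the law $\mu$ or $\bar\mu$, according to its true allele. Reveal $G_1$, $N_1$ and $N_2$.

The $m'$ unknown alleles are independent given the data, so the best rule takes a majority vote of $N_2$ at each of these sites. By Lemma 2, each vote errs with probability at least $f=e^{-(1+\epsilon)In_2}$ once $n_2$ is large. The average success probability is thus at most $(1-f)^{m'}\le e^{-m'f}$. Some fixed $G_2$ has success probability at most this average. ∎

Hence, for constant $0<\beta<1$ and $w>0$, the critical number of fragments from the rarer haplotype is $(1+o(1))\ln m/I$ as $m\to\infty$, and SHR-Window attains it. For comparison, $I\ge(\sqrt p-\sqrt q)^2\ge\delta^2/2$, whereas the hypotheses of [2, Theorem 8] force its exponent $\epsilon^2/2$ below $\delta^2/8$.

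## 7. Numerical Values and Remarks

Table 1 evaluates Theorem 7 at three settings. The third column is the weakest condition on $\beta$ among the theorems of [2].

| $\alpha_1$ | $\alpha_2$ | Required in [2] | $w^*(1)$ | $w^*(2)$ | $w^*(3)$ |
|---|---|---|---|---|---|
| 0.05 | 0.20 | $\beta>0.2$ | 1/15 | 1/407 | 1/11775 |
| 0.10 | 0.30 | $\beta>0.4$ | 1/6 | 1/56 | 1/606 |
| 0.25 | 0.25 | no $\beta$ qualifies | 1/2 | 1/4 | 1/10 |

Table 1: Critical share of the rarer haplotype for distance at least 1, 2 or 3.

Reconstruction can be possible when classifying the fragments is not. Fix $0<w<1/2$, take $\alpha_2=0$ and $\alpha_1=(1-\delta)/2$, and let $\delta\to0$. Then $b\sim2\delta$ and $\ln\rho\sim4\delta$. Since $\Lambda_1/2\le\Lambda\le\Lambda_1$, Theorem 7 shows that the least $t$ with $w^*(t)<w$ is
$$t=(1+o(1))\,\frac{\ln(1/\delta)}{4\delta}.$$
At this distance, with every error probability equal to $\alpha_1$, the two fragment laws have Kullback–Leibler divergence $t\delta\ln\frac{1+\delta}{1-\delta}\to0$. A single fragment therefore carries vanishing information about its origin. Nevertheless, for each fixed $\delta$, Theorem 9 recovers both haplotypes from sufficiently many fragments.

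The impossibility in Theorem 8 uses the freedom, allowed by the model of [2], to vary error probabilities between entries. It is not a statement about identical error rates. The constants in Theorems 9 and 10 can be large, and we have not tested the algorithms experimentally.

Three questions remain open: the boundary case $w=w^*(t)$, a closed form for $w^*(t)$ in the exceptional range of Theorem 7, and linear time when $t\ge2$ and the distance is bounded. In the last case Theorem 9(a) gives time $O(nm^t)$.

## References

[1] Y. Chen, G. Kamath, C. Suh, and D. Tse. Community recovery in graphs with locality. arXiv:1602.03828, 2016.

[2] Z. Chen, B. Fu, R. Schweller, B. Yang, Z. Zhao, and B. Zhu. Linear time probabilistic algorithms for the singular haplotype reconstruction problem from SNP fragments. In *Asia-Pacific Bioinformatics Conference*, 2008. doi:10.1142/9781848161092_0034.

[3] A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. arXiv:1602.07616, 2016.

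[4] A. Del Pia, M. Ma, and C. Tzamos. Clustering with queries under semi-random noise. arXiv:2206.04583, 2022.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, second edition, Section 2.2. Springer, 1998.

[6] F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. arXiv:1807.07156, 2018.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] G. M. Kamath, E. Şaşoğlu, and D. Tse. Optimal haplotype assembly from high-throughput mate-pair reads. arXiv:1502.01975, 2015.

[9] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

[10] R. Lippert, R. Schwartz, G. Lancia, and S. Istrail. Algorithmic strategies for the single nucleotide polymorphism haplotype assembly problem. *Briefings in Bioinformatics*, 3:23–31, 2002.

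[11] S. Lovett and J. Zhang. Noisy population recovery from unknown noise. In *Conference on Learning Theory*, PMLR 65:1417–1431, 2017.

[12] A. Moitra, W. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? In *ACM Symposium on Theory of Computing*, 2016.

[13] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. arXiv:1302.1515, 2013.

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.

[15] H. Si, H. Vikalo, and S. Vishwanath. Haplotype assembly: an information theoretic view. arXiv:1404.0097, 2014.
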